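\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{Learning Canonical Residual Automata\\in Output-Polynomial Time on Top of Any NFA Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kasprzik's two-step learner first infers the minimal DFA for the reversal of a language $L$ and then extracts an automaton intended to be the canonical RFSA for $L$. We give a second step that accepts \emph{any} NFA for $L$. It asks equivalence queries with yes/no answers only, and its running time is polynomial in the sizes of that NFA and of the canonical RFSA. In particular, the canonical RFSA can be learned in time polynomial in its own size, the \emph{smaller} of the minimal DFAs for $L$ and its reversal, and the length of the counterexamples in the first step. On some languages this is exponentially faster than $NL^*$. We also show that the original second step can miss states, and that an output-polynomial repair without further queries exists if and only if $\mathrm{P}=\mathrm{PSPACE}$.\\
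{\bf Keywords:} Grammatical inference, residual languages, equivalence queries, output-polynomial time
\end{abstract}

\section{Introduction}
In grammatical inference the cost of learning a language depends on the description that the learner has to deliver. For regular languages, Angluin's $L^*$ \cite{angluin} finds the minimal deterministic automaton (DFA) in polynomial time from membership and equivalence queries, whose answers it records in an {\em observation table}.

The {\em residual finite-state automata (RFSAs)} of Denis et al.\ \cite{RFSA} provide a canonical description that can be exponentially smaller. The learner $NL^*$ of Bollig et al.\ \cite{nl} and its refinement by Chubachi et al.\ \cite{chubachi} infer this description, but their guarantees are polynomial in the size of the minimal DFA. They therefore gain nothing from the succinctness of the target.

Kasprzik \cite{kasprzik} proposed a way around the minimal DFA for the target language $L$: learn the minimal DFA for the reversal of $L$, and take the non-coverable columns of the resulting table as states. Her main theorem (\cite{kasprzik}, Theorem 4) asserts that this gives the canonical RFSA. As we will see, it needs the additional assumption that no prime residual language is missing from the table. The missing ones can be supplied by the subset construction of \cite{RFSA}, but that construction runs through the whole minimal DFA for $L$ again.

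We prove a two-step theorem that needs no such assumption, is not tied to the reversal, and comes with a polynomial time bound. From an arbitrary non-deterministic automaton (NFA) for $L$ we obtain the canonical RFSA in time polynomial in the sizes of input and output, using equivalence queries that are answered by yes or no (Theorem \ref{result}). Thus every learner that outputs NFAs can serve as the first step. In Kasprzik's setting $k(n-1)$ queries suffice, where $n$ is the number of states of the DFA for the reversal and $k$ that of the canonical RFSA (Theorem \ref{reversal}). This gives a learner that is polynomial in $k$ and the smaller of the two minimal DFAs (Corollary \ref{minindex}). We then compare it with earlier algorithms. The gain can be exponential (Theorem \ref{separation}), and the extra queries cannot be avoided unless $\mathrm{P}=\mathrm{PSPACE}$ (Theorem \ref{barrier}).

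\section{Basic notions and definitions}\label{prels}
\begin{definition} An {\em NFA} is a tuple $\mathcal{A}=(\Sigma,Q,Q_0,F,\delta)$ with start states $Q_0\subseteq Q$, final states $F\subseteq Q$ and $\delta:Q\times\Sigma\to2^Q$, extended to sets of states and to words as usual. We put $L_q:=\{v\mid\delta(q,v)\cap F\neq\emptyset\}$ and $\mathcal{L}(\mathcal{A}):=\bigcup_{q\in Q_0}L_q$. The NFA is {\em trim} if every state lies on an accepting path, and {\em unambiguous} if no word has two accepting paths. A {\em DFA} has one start state and exactly one successor for each state and letter.\end{definition}

We write $\overline{w}$, $\overline{L}$ and $\overline{\mathcal{A}}$ for the {\em reversal} of a word, a language and an automaton. The {\em index} $I_L$ is the number of states of the minimal DFA for $L$. Throughout, the target $L\subseteq\Sigma^*$ is regular and, to avoid trivialities, non-empty.

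\begin{definition} The {\em residual languages (RLs)} of $L$ are the sets $u^{-1}L:=\{v\mid uv\in L\}$. An RL is {\em prime} if it is not the union of the RLs strictly contained in it. We denote the number of primes by $k$.\end{definition}
Primes are non-empty, and by induction on the inclusion order every RL is a union of primes.

\begin{definition} {\em(See \cite{RFSA}.)} The states of the {\em canonical RFSA} $\mathcal{R}_L$ are the primes of $L$. A prime $P$ is a start state iff $P\subseteq L$ and is final iff $\varepsilon\in P$. There is an $a$-transition from $P$ to $P'$ iff $P'\subseteq a^{-1}P$.\end{definition}
The automaton $\mathcal{R}_L$ accepts $L$, and its state $P$ accepts the language $P$ \cite{RFSA}.

\begin{definition} A family $\mathcal{X}$ of RLs is {\em stable} if $L$ and all $a^{-1}X$ with $X\in\mathcal{X}$, $a\in\Sigma$ are (possibly empty) unions of members of $\mathcal{X}$. The {\em height} $h$ of $L$ is the largest number of sets in a strictly decreasing chain of non-empty unions of RLs.\end{definition}

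\begin{lemma}\label{basic} {\em(a)} A stable family contains every prime. {\em(b)} If $L$ has an NFA with $N$ states then $h\leq N$. In particular $h\leq k$.\end{lemma}
\begin{proof} (a) The operation $a^{-1}$ commutes with unions, so by induction on $|u|$ every $u^{-1}L$ is a union of members. A prime must be equal to one of the members in its union.

(b) We have $u^{-1}L=\bigcup_{q\in\delta(Q_0,u)}L_q$. Hence a union $W$ of RLs is the union of all $L_q\subseteq W$, and $W\mapsto\{q\mid L_q\subseteq W\}$ turns a chain as in the definition into a strictly decreasing chain of non-empty sets of states.\end{proof}

A {\em membership query (MQ)} asks whether a word is in $L$. An {\em equivalence query (EQ)} submits an NFA, the {\em hypothesis}, and asks whether it accepts $L$. A negative answer comes with a counterexample. A {\em restricted EQ} \cite{queries} is answered by yes or no alone, so every teacher for EQs also answers restricted ones. Hypotheses may be arbitrary NFAs, and the learner may go on asking after a positive answer. As usual, the learner is charged for writing down its queries but not for the work of the teacher.

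\section{Inferring the canonical RFSA in output-polynomial time}\label{main}
\subsection{What a table for the reversal can miss}\label{miss}
Let $\mathcal{D}=(\Sigma,Q,\{q_0\},F,\delta)$ be a DFA for $\overline{L}$ with $n$ states, all of them reachable. For $e\in\Sigma^*$ we call $col(e):=\{q\mid\delta(q,e)\in F\}$ a {\em column} of $\mathcal{D}$. In an observation table with one row per state, it is the set of rows that have a $1$ under the context $e$. We have
\[\overline{e}^{\,-1}L=\{v\mid\delta(q_0,\overline{v})\in col(e)\}.\]
Since all states are reachable, this is a bijection between the columns of $\mathcal{D}$ and the RLs of $L$ that respects inclusions and unions in both directions. The language $L$ corresponds to $F$, and the operation $a^{-1}$ corresponds to $X\mapsto pre_a(X):=\{q\mid\delta(q,a)\in X\}$. This correspondence underlies both \cite{kasprzik} and the double-reversal method of \cite{RFSA}.

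The automaton of \cite{kasprzik} has at most one state per context in the table. However, a learner for DFAs only needs enough contexts to separate the rows. Take
\[L=\overline{L}=\{a^i\mid i\bmod 4\in\{0,1\}\}.\]
Under the contexts $\varepsilon,a$ the words $\varepsilon,a,a^2,a^3$ have the rows $11,10,00,01$, and $a^4$ has the row $11$. This table is closed and consistent and represents the minimal DFA. It is the table that $L^*$ builds from the counterexample $aa$. Yet the four RLs of $L$ are pairwise incomparable, so $k=4$, while there are only two contexts. Hence Theorem 4 and Corollary 5 of \cite{kasprzik} do not hold as stated. The proof there uses that an RFSA for $L$ has a state for every prime, but the derived automaton need not accept $L$.

The shortfall can be exponential. If the letters generate all permutations of $Q$ and $|F|=\lfloor n/2\rfloor\geq1$, then the columns are all sets of that size. Thus $k=\binom{n}{\lfloor n/2\rfloor}$, whereas $L^*$ uses at most $n$ contexts. A second step therefore has to find new RLs, and its running time has to depend on $k$.

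\subsection{A two-step algorithm with an arbitrary first step}\label{general}
The first step is any algorithm that ends with an NFA $\mathcal{A}$ for $L$. We develop the second step in two stages. We begin with a learner that can test coverability in the infinite table whose rows and contexts are all words. Afterwards we implement these tests using $\mathcal{A}$ and restricted EQs.

\begin{definition} Let $U,V\subseteq\Sigma^*$ be finite. A {\em witness} for the {\em row query} $(u;U)$ is a word $v$ with $uv\in L$ and $xv\notin L$ for all $x\in U$. A witness for the {\em column query} $(v;V)$ is a word $u$ with $uv\in L$ and $uy\notin L$ for all $y\in V$. Both are called {\em cover queries}. They are answered by some witness, or by `covered' if there is none.\end{definition}
In particular, the row query $(u;\{x\})$ tests whether $u^{-1}L\subseteq x^{-1}L$.

The learner is shown in Figure \ref{cover}. It keeps pairs $(u_1,v_1),\ldots,(u_t,v_t)$ with $u_iv_i\in L$, and we write $X_i:=u_i^{-1}L$. The $X_i$ need not be prime, so the danger is that exponentially many of them pile up. To prevent this, a new pair is added only when no old $X_i$ can be shrunk with the help of the new RL. This policy is borrowed from the Horn learner of Angluin, Frazier and Pitt \cite{horn}. Their refinement is an intersection. Since RLs are not closed under intersection, we search for an RL inside the intersection instead.

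\begin{figure}[ht!]
\begin{tabbing}
\hspace*{0.6cm}\=\hspace*{0.6cm}\=\hspace*{0.6cm}\=\kill
$t:=0$\\
{\bf repeat}\\
\>{\bf for each} $u\in\{\varepsilon\}\cup\{u_ia\mid i\leq t,\ a\in\Sigma\}$\\
\>\>$J(u):=\{i\leq t\mid X_i\subseteq u^{-1}L\}$ {\em(by row queries)}\\
\>\>ask the row query $(u;\{u_i\mid i\in J(u)\})$\\
\>{\bf if} the last answer was `covered' for every $u$\\
\>\>{\bf return} the NFA with states $1,\ldots,t$, start states $J(\varepsilon)$,\\
\>\>\>final states $\{i\mid u_i\in L\}$ and transitions $(i,a)\mapsto J(u_ia)$\\
\>choose a $u$ for which that answer was a witness $v$\\
\>{\bf if} \textsc{Below}$(v_i,u_i,u)$ returns a word $w$ for some $i\notin J(u)$\\
\>\>$u_i:=w$ for one such $i$\\
\>{\bf else} $t:=t+1$ and $(u_t,v_t):=(u,v)$\\[2mm]
{\bf procedure} \textsc{Below}$(v,x,x')$\\
\>$V:=\emptyset$\\
\>{\bf while} the column query $(v;V)$ returns a witness $w$\\
\>\>ask the row queries $(w;\{x\})$ and $(w;\{x'\})$\\
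\>\>{\bf if} both answers are `covered' {\bf return} $w$\\
\>\>add a witness for one of the two to $V$\\
\>{\bf return} `none'
\end{tabbing}
\caption{Learning $\mathcal{R}_L$ from cover queries}\label{cover}
\end{figure}

\begin{lemma}\label{below} {\em\textsc{Below}}$(v,x,x')$ returns a word $w$ with $v\in w^{-1}L\subseteq x^{-1}L\cap x'^{-1}L$ if there is one, and `none' otherwise. It asks at most $3(h+1)$ cover queries.\end{lemma}
\begin{proof} A returned word clearly has the stated property. The set $V$ stays disjoint from $x^{-1}L\cap x'^{-1}L$. Hence every word with the property is a witness for $(v;V)$, and the answer `none' is correct as well.

Suppose the loop adds $y_1,\ldots,y_r$ to $V$ in response to $w_1,\ldots,w_r$. Then $y_i\in w_i^{-1}L$, and $y_i\notin w_j^{-1}L$ for $j>i$. So the sets $\bigcup_{j=i}^{r}w_j^{-1}L$ for $i=1,\ldots,r$ are non-empty and strictly decreasing, which gives $r\leq h$.\end{proof}

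\begin{theorem}\label{coverthm} The learner in Figure \ref{cover} returns $\mathcal{R}_L$ after $O(k^2h(|\Sigma|+h))$ cover queries and $k$ MQs. Its running time is polynomial in $k$, $|\Sigma|$ and the length of the longest witness.\end{theorem}
\begin{proof} At all times $v_i\in X_i$. We claim that the following also holds at all times:
\begin{equation}\label{inv}\text{for $i\neq j$ there is no RL $Y$ with }\{v_i,v_j\}\subseteq Y\subseteq X_i\cap X_j.\end{equation}
Replacing $u_i$ by $w$ shrinks $X_i$ and keeps $v_i$, so it preserves (\ref{inv}). Suppose that $(u,v)$ is appended, and let $i$ be an old index. If $i\in J(u)$, then $v\notin X_i$ because $v$ is a witness. If $i\notin J(u)$, then \textsc{Below} has answered `none', so no RL inside $X_i\cap u^{-1}L$ contains $v_i$. In both cases (\ref{inv}) holds for $i$ and the new index.

Each $X_i$ is a union of primes, so we can choose a prime $P_i$ with $v_i\in P_i\subseteq X_i$. By (\ref{inv}) these primes are distinct. Therefore $t\leq k$ throughout.

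When $u_i$ is replaced by $w$ we have $w^{-1}L\subseteq X_i\cap u^{-1}L\subsetneq X_i$, since $i\notin J(u)$. So each pair is appended once and changed at most $h-1$ times, and the learner halts within $kh+1$ rounds. At that point $\{X_1,\ldots,X_t\}$ is stable, so it contains all $k$ primes by Lemma \ref{basic}. As $t\leq k$, it lists each prime exactly once and nothing else. The returned automaton is then $\mathcal{R}_L$ by definition.

Each round alters or adds one word $u_i$. If earlier answers are stored, the {\bf for} loop of the next round needs $O(|\Sigma|k)$ new queries. The calls of \textsc{Below} need $O(kh)$ queries per round. MQs are used only for the final states. Finally, every $u_i$ is a witness or $\varepsilon$, followed by at most $k$ letters, because a letter is attached only when a pair is appended. This gives the time bound.\end{proof}

It remains to answer cover queries. Witnesses may have to be exponentially long (see Theorem \ref{separation}), so in general we cannot write them down. For a trim NFA $\mathcal{A}=(\Sigma,Q,Q_0,F,\delta)$ for $L$ with $N$ states we put
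\[\rho(u):=\delta(Q_0,u)\qquad\text{and}\qquad\kappa(v):=\{q\mid v\in L_q\}.\]
Then $uv\in L$ iff $\rho(u)\cap\kappa(v)\neq\emptyset$. For infinite $L$ these sets will stand in for the words, and we will compute them with the help of the following result.

\begin{theorem}{\em(Meyer and Stockmeyer \cite{ms,sm}).}\label{univ} Deciding whether an NFA over an alphabet $\Delta$ rejects some word is $\mathrm{PSPACE}$-complete for $\Delta=\{0,1\}$ and $\mathrm{NP}$-complete for $\Delta=\{0\}$, under polynomial-time many-one reductions.\end{theorem}

Hunt, Rosenkrantz and Szymanski \cite{hrs} transferred such hardness results to equivalence with a fixed language, distinguishing unbounded, infinite bounded and finite languages. The next lemma is a version of their argument that is uniform in $\mathcal{A}$.

A word $x$ is a {\em loop} at $q$ if $q\in\delta(q,x)$. We call $\mathcal{A}$ {\em branching} if some state has two different loops of the same length. This can be decided in polynomial time, and two such loops of length below $2N^2$ can be found. It suffices to search $Q\times Q\times\{0,1\}$, following two paths at once and recording whether their labels have differed. Note that $\overline{\mathcal{A}}$ is branching iff $\mathcal{A}$ is.

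\begin{lemma}\label{embed} Let $L$ be infinite. Put $\Delta:=\{0,1\}$ if $\mathcal{A}$ is branching and $\Delta:=\{0\}$ otherwise. From $\mathcal{A}$ and an NFA $\mathcal{B}$ over $\Delta$ one can build in polynomial time an NFA that accepts $L$ iff $\mathcal{L}(\mathcal{B})=\Delta^*$.\end{lemma}
\begin{proof} Choose a state $q$ and distinct non-empty loops $x_i$ ($i\in\Delta$) at $q$ of equal, polynomially bounded length. In the non-branching case a loop exists because $L$ is infinite. Choose words $p,s$ of length below $N$ with $q\in\rho(p)$ and $s\in L_q$. The map $\varphi(i_1\cdots i_l):=p\,x_{i_1}\cdots x_{i_l}\,s$ is injective, and $K:=\varphi(\Delta^*)$ is contained in $L$.

A word is outside $K$ iff it is shorter than $ps$, or does not begin with $p$, or does not end with $s$, or has the form $pys$ with $y\notin\{x_i\mid i\in\Delta\}^*$. The last starred language has a DFA with $O(|x_0|)$ states. So each of the four conditions has an NFA of polynomial size, and a product with $\mathcal{A}$ gives one for $L\setminus K$. Replacing the transitions of $\mathcal{B}$ by paths and attaching $p$ and $s$ gives one for $\varphi(\mathcal{L}(\mathcal{B}))$. The union of the two languages is $L$ iff $\varphi(\mathcal{L}(\mathcal{B}))=K$, that is, iff $\mathcal{L}(\mathcal{B})=\Delta^*$.\end{proof}

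\begin{lemma}\label{infinite} Let $L$ be infinite and $X,Y\subseteq Q$. In polynomial time and with at most $N+1$ restricted EQs one can compute a set of the form $\kappa(v)$ that meets $X$ and is disjoint from $Y$, or find that there is none. The same holds for sets of the form $\rho(u)$.\end{lemma}
\begin{proof} Let \textsc{Wit} be the following problem: given an NFA and sets of states $X,Y,Z$, is there a word $v$ with
\[\kappa(v)\cap X\neq\emptyset,\qquad\kappa(v)\cap Y=\emptyset,\qquad Z\subseteq\kappa(v)\,?\]
First solve it for $Z=\emptyset$. If the answer is yes, go through the states and add each one to $Z$ if the answer stays yes. A solution $v$ for the final $Z$ has $\kappa(v)=Z$, since any further state of $\kappa(v)$ would have been added when it was tried. So it suffices to solve an instance of \textsc{Wit} for $\mathcal{A}$ with one restricted EQ.

We have $\kappa(\varepsilon)=F$, and $\kappa(av)$ is determined by $a$ and $\kappa(v)$. Guessing $v$ from right to left therefore shows, by Savitch's theorem, that \textsc{Wit} is in $\mathrm{PSPACE}$. If $\mathcal{A}$ is branching we are done by Theorem \ref{univ} and Lemma \ref{embed}.

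Suppose that $\mathcal{A}$ is not branching. Let $x$ be a non-empty loop at a state $q$, and let $z$ be a shortest non-empty loop at $q$, so that $|z|\leq N$. The loops $x^{|z|}$ and $z^{|x|}$ have the same length and hence are equal. Thus $x=z^ez'$ for some $e$ and a proper prefix $z'$ of $z$.

A solution $v$ labels a path in $\mathcal{A}$, as $\kappa(v)\neq\emptyset$. Follow this path up to the last visit to its first state, then take one more transition if there is one, and repeat with the remainder. Each repetition disposes of a state, so
\begin{equation}\label{form}v=z_1^{e_1}y_1\cdots z_r^{e_r}y_r\qquad\text{with }r\leq N\text{ and }|z_i|,|y_i|\leq N.\end{equation}
The set $\kappa(v)$ depends only on the Boolean transition matrix of $v$. There are $2^{N^2}$ Boolean matrices of that dimension, so every power of a matrix equals a power with exponent below $2^{N^2}$. We may therefore assume $e_i<2^{N^2}$ for all $i$.

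Let \textsc{Wit}$'$ ask for a solution of the form (\ref{form}) with such exponents. This problem is in $\mathrm{NP}$: guess the words and the exponents in binary, and evaluate the matrices by repeated squaring. We have just shown that it agrees with \textsc{Wit} on $\mathcal{A}$. Now the unary cases of Theorem \ref{univ} and Lemma \ref{embed} apply.

For sets $\rho(u)$ we apply the same procedure to $\overline{\mathcal{A}}$ and reverse each hypothesis before submitting it.\end{proof}

A finite language has no loops into which other problems could be encoded. Here we use the particular form of cover queries instead.

\begin{lemma}\label{finite} Let $L$ be finite. A cover query whose words have length at most $N$ can be answered in polynomial time with at most $N|\Sigma|+1$ restricted EQs, each with a hypothesis of $O(N^2)$ states.\end{lemma}
\begin{proof} The trim NFA $\mathcal{A}$ is acyclic, so all words in $L$, and hence all witnesses, are shorter than $N$. Consider a row query $(u;U)$. The language $M:=\bigcup_{x\in U}x^{-1}L$ is accepted by $\mathcal{A}$ with the start states $\bigcup_{x\in U}\rho(x)$. For $|y|\leq N$, product constructions give an NFA with $O(N^2)$ states for
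\[H_y:=(L\setminus uy\Sigma^*)\cup(L\cap uM).\]
We have $H_y\neq L$ iff some witness begins with $y$. If $H_\varepsilon=L$ we answer `covered'. Otherwise we start with $y=\varepsilon$. As long as $y$ is not itself a witness, which can be checked in $\mathcal{A}$, we extend it by a letter $a$ with $H_{ya}\neq L$. This ends after fewer than $N$ extensions. Column queries are treated by reversal.\end{proof}

\begin{theorem}\label{result} There is a deterministic algorithm which, given any NFA for $L$ with $N$ states and access to restricted EQs for $L$, returns the canonical RFSA $\mathcal{R}_L$ in time polynomial in $N$, $|\Sigma|$ and $k$. It need not know $k$, and its hypotheses have size polynomial in $N$ and $|\Sigma|$ alone.\end{theorem}
\begin{proof} Trim the NFA, test whether it has a cycle, and run the learner of Figure \ref{cover}.

If $L$ is finite, all witnesses and all $u_i$ are factors of words in $L$. Hence every word occurring in a query has length at most $N$. We answer cover queries by Lemma \ref{finite} and MQs by running $\mathcal{A}$.

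If $L$ is infinite, we store $\rho(u)$ in place of every word $u$ used as a row label, and $\kappa(v)$ in place of every word $v$ used as a context. This supports everything the learner does with words:
\begin{itemize}
\item $\rho(\varepsilon)=Q_0$ and $\rho(ua)=\delta(\rho(u),a)$, and $u\in L$ iff $\rho(u)$ meets $F$.
\item $v$ is a witness for the row query $(u;U)$ iff $\kappa(v)$ meets $\rho(u)$ and is disjoint from $\bigcup_{x\in U}\rho(x)$.
\item $u$ is a witness for the column query $(v;V)$ iff $\rho(u)$ meets $\kappa(v)$ and is disjoint from $\bigcup_{y\in V}\kappa(y)$.
\end{itemize}
Lemma \ref{infinite} supplies the set belonging to some witness whenever a witness exists. The computation on sets therefore mirrors a legal run of the learner on words.

In both cases Theorem \ref{coverthm} shows that the output is $\mathcal{R}_L$ and that $O(k^2N(|\Sigma|+N))$ cover queries are simulated. Each simulation takes polynomial time and uses hypotheses of the stated size.\end{proof}

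No counterexample length appears in this bound. This matters, since a learner that already knows $L$ could otherwise gain time simply by provoking long counterexamples.

\begin{corollary}\label{any} Suppose some algorithm infers an NFA for $L$ in time $T$, from whatever information. With restricted EQs in addition, $\mathcal{R}_L$ can be inferred in time polynomial in $T$, $|\Sigma|$ and $k$.\end{corollary}

\subsection{A direct second step for the reversal}\label{direct}
When the first step delivers a DFA for $\overline{L}$, a much simpler procedure is available, and it uses no complexity-theoretic reductions. Let $\mathcal{D}$ be as in Section \ref{miss}. For each state $q$ let $D_q$ be the language accepted from $q$, and let $s_q$ be a shortest word leading to $q$. For $q\in Q$ and $Y\subseteq Q$ let \textsc{Test}$(q,Y)$ be the statement that some column $Z$ satisfies $q\in Z\subseteq Y$.

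We keep a family $\mathcal{P}$ of columns, initially empty, and an agenda, initially containing $F$. Until the agenda is empty we remove a set $X$ from it. As long as some $q\in X$ lies in no member of $\mathcal{P}$ contained in $X$, we do the following:
\begin{itemize}
\item[$(1)$] Put $Y:=X$.
\item[$(2)$] For each $p\in X\setminus\{q\}$ in turn, delete $p$ from $Y$ if \textsc{Test}$(q,Y\setminus\{p\})$ holds.
\item[$(3)$] Add $Y$ to $\mathcal{P}$, and add $pre_a(Y)$ to the agenda for every $a\in\Sigma$.
\end{itemize}
The output has the state set $\mathcal{P}$. A state $Y$ is a start state iff $Y\subseteq F$ and is final iff $q_0\in Y$. Its $a$-successors are the $Y'\in\mathcal{P}$ with $Y'\subseteq pre_a(Y)$.

\begin{theorem}\label{reversal} This procedure returns $\mathcal{R}_L$. It can be carried out in $O(|\Sigma|kn(k+n^2))$ steps with at most $k(n-1)$ restricted EQs, whose hypotheses have at most $n^2+2n$ states.\end{theorem}
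\begin{proof} \textsc{Test}$(q,Y)$ fails iff every column containing $q$ meets $Q\setminus Y$, that is, iff $D_q\subseteq\bigcup_{r\notin Y}D_r$. Since $s_q^{-1}\overline{L}=D_q$, this holds iff
\begin{equation}\label{hyp}(\overline{L}\setminus s_q\Sigma^*)\ \cup\ s_q\Bigl(\,\bigcup_{r\notin Y}(D_q\cap D_r)\Bigr)\ =\ \overline{L}.\end{equation}
An NFA for the left side has three parts. The first has one state for each proper prefix of $s_q$. The second is a copy of $\mathcal{D}$, entered when the input deviates from $s_q$. The third is the product $\mathcal{D}\times\mathcal{D}$, entered at the states $(q,r)$ with $r\notin Y$ once $s_q$ has been read. This NFA has at most $n^2+2n$ states and $O(|\Sigma|n^2)$ transitions, and submitting its reversal decides the test.

Assume inductively that all sets on the agenda are columns. Then \textsc{Test}$(q,Y)$ holds after (1), and (2) preserves it. After (2), let $Z$ be any column with $q\in Z\subseteq Y$. A state $p\in Y\setminus Z$ would have been deleted when it was tried, so $Z=Y$. Thus $Y$ is a column and no smaller column contains $q$. It follows that $Y$ is prime and that the sets $pre_a(Y)$ are columns. By the choice of $q$, the set $Y$ was not yet in $\mathcal{P}$.

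Consequently (1)--(3) are executed at most $k$ times, with at most $n-1$ tests each, and at most $|\Sigma|k+1$ sets enter the agenda. At the end each of these sets is a union of members of $\mathcal{P}$. So $\mathcal{P}$ is stable, and by Lemma \ref{basic} it is the set of all primes. Under the correspondence of Section \ref{miss} the output is $\mathcal{R}_L$. Comparing one set of the agenda with $\mathcal{P}$ takes $O(kn)$ steps and writing one hypothesis takes $O(|\Sigma|n^2)$ steps, which gives the bound.\end{proof}

\begin{corollary}\label{minindex} Let $d:=\min(I_L,I_{\overline{L}})$. Without knowledge of $d$ or $k$, the canonical RFSA can be learned with at most $2d$ EQs, $O(|\Sigma|d^2+d\log m)$ MQs and $kd$ restricted EQs, in time polynomial in $d$, $k$, $|\Sigma|$ and $m$. Here $m\geq2$ bounds the length of the counterexamples to the unrestricted EQs. If the teacher returns shortest counterexamples, the time is polynomial in $d$, $k$ and $|\Sigma|$.\end{corollary}
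\begin{proof} We use the DFA learner of Kearns and Vazirani \cite{kv} with the counterexample analysis of Rivest and Schapire \cite{rs} (see \cite{balcazar}). Its $j$-th hypothesis has at most $j$ states and is reached after polynomial time and $O(|\Sigma|j^2+j\log m)$ MQs. It finds the minimal DFA for a target of index $n$ within $n$ EQs. Run one copy for $L$ and one for $\overline{L}$, reversing all queries and answers for the latter, and switch between them after every EQ. One copy succeeds, with a DFA of at most $d$ states, before either has asked more than $d$ EQs.

If this is the DFA for $\overline{L}$, apply Theorem \ref{reversal}. If it is the DFA for $L$, its states are the RLs, and their inclusions can be computed in polynomial time. For each state $q$ use the hypothesis (\ref{hyp}) for this DFA, without reversal and with $r$ ranging over the states whose language is strictly contained in that of $q$. The answer tells whether $q$ is prime, so $d$ restricted EQs determine $\mathcal{R}_L$.

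Finally, $L$, the hypotheses of the first step, and all their complements have NFAs with at most $d$ states. By the product construction a shortest counterexample has length below $d^2$.\end{proof}

\subsection{Comparison to other algorithms: Time and query complexity}\label{comp}
$NL^*$ asks $O(I_L^2)$ EQs and $O(|\Sigma|mI_L^3)$ MQs \cite{nl}. Chubachi et al.\ (\cite{chubachi}, Table 1) reduce the latter to $O(|\Sigma|I_L^3+I_L^3\log m)$. The index of the reversal is used in the analysis of learners for alternating automata \cite{aef,berndt}, whose target is not $\mathcal{R}_L$. Tamm \cite{tamm} and Ganty et al.\ \cite{ganty} generalize the double-reversal method by describing the NFAs whose residualization is canonical. Their constructions, like that of \cite{RFSA}, are defined on the reachable sets of states, of which there are at least $I_L$.

Denis et al.\ \cite{RFSA} already showed that several problems about RFSAs are $\mathrm{PSPACE}$-complete and that words defining a prime can be very long. For our comparison we need such effects for languages where $I_{\overline{L}}$ and $k$ are both small. One construction provides both.

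Let $\mathcal{D}_1,\ldots,\mathcal{D}_t$ be DFAs over $\Gamma$, let $S$ be the disjoint union of their state sets, and fix $p_0\in S$. We define a DFA $\mathcal{D}$ over $\Gamma$ and three new letters $\#,b,c$. Its states are $S\cup\{g,\bot\}$ and its start state is $p_0$. Its final states are $g$ and the {\em non-final} states of the $\mathcal{D}_i$. The transitions are as follows:
\begin{itemize}
\item The letters of $\Gamma$ act on $S$ as in the $\mathcal{D}_i$ and fix $g$.
\item The letter $\#$ sends each state of $\mathcal{D}_i$ to the start state of $\mathcal{D}_i$ and fixes $g$.
\item The letter $c$ permutes $S$ in a single cycle, and $b$ sends $p_0$ to $g$.
\item All remaining transitions lead to $\bot$.
\end{itemize}
Let $L$ be the reversal of $\mathcal{L}(\mathcal{D})$, and put $G:=\bigcap_i\mathcal{L}(\mathcal{D}_i)$.

\begin{lemma}\label{gadget} $\mathcal{D}$ is minimal, and $\{g\}$ is a column iff $G\neq\emptyset$. In that case $k=|S|+1$, and every $e$ with $col(e)=\{g\}$ has a suffix in $G$.\end{lemma}
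\begin{proof} The words $c^j$, $b$ and $bb$ reach all states. The columns $col(c^jb)$ are the singletons $\{p\}$ with $p\in S$, and $\varepsilon$ separates $g$ from $\bot$. So $\mathcal{D}$ is minimal.

If $w\in G$ then $col(\#w)=\{g\}$. Conversely, let $col(e)=\{g\}$. Then $e$ contains neither $b$ nor $c$, since it does not lead from $g$ to $\bot$. Let $w$ be the longest suffix of $e$ in $\Gamma^*$. From the start state of $\mathcal{D}_i$ the words $e$ and $w$ lead to the same state. This state is non-final in $\mathcal{D}$ and hence final in $\mathcal{D}_i$. Thus $w\in G$.

No column contains $\bot$. So if all singletons of $S\cup\{g\}$ are columns, they are exactly the primes.\end{proof}

\begin{theorem}\label{separation} For every $t\geq1$ there is a language $L$ over $t+3$ letters with $I_{\overline{L}}=3t+2$ and $k=3t+1$ which has a prime $P$ such that $u^{-1}L=P$ implies $|u|\geq2^t-1$.\end{theorem}
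\begin{proof} Let $\Gamma=\{\gamma_1,\ldots,\gamma_t\}$. Let $\mathcal{D}_i$ have a start state $0$, a final state $1$ and a sink. The letter $\gamma_j$ acts as the identity if $j<i$, sends $0$ to $1$ if $j=i$, and sends $1$ to $0$ if $j>i$. All other transitions lead to the sink. Read the states of the $\mathcal{D}_i$ as the bits of a counter, with $\mathcal{D}_1$ least significant. For every value below $2^t-1$ exactly one letter avoids all sinks, and this letter adds one. So $G$ is non-empty and its shortest word has length $2^t-1$. Apply Lemma \ref{gadget} and let $P$ be the RL corresponding to $\{g\}$.\end{proof}

On these languages, every learner that writes down a defining word for each prime needs exponential time, whatever the teacher answers. This applies to any table, for $L$ or for $\overline{L}$, whose rows or columns are labeled by such words. The row labels of $NL^*$ are moreover prefix-closed, so it builds at least $2^t$ rows and asks at least as many MQs. Since $I_L\geq2^t$, completing the learner of \cite{kasprzik} by the subset construction takes exponential time as well. The learner of Corollary \ref{minindex}, given shortest counterexamples, asks $O(t^3)$ queries and runs in time polynomial in $t$.

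Corollary \ref{any} also reaches languages for which both indices are exponential. Let $L\subseteq\{0,1\}^\ell$ be the set of satisfying assignments of a monotone DNF formula with $s$ terms. Angluin's learner for these formulas \cite{queries} runs in time polynomial in $s$ and $\ell$, and its hypotheses translate into NFAs with at most $s(\ell+1)$ states. So $\mathcal{R}_L$ can be learned in time polynomial in $s$, $\ell$ and $k$. For the formula $\bigvee_{i\leq s}(x_i\wedge x_{s+i})$ the $2^s$ assignments to either half of the variables are pairwise distinguishable, so $I_L,I_{\overline{L}}\geq2^s$. On the other hand, every RL is a union of RLs of prefixes whose $1$s all belong to a single term, so $k\leq(2s+1)(s+1)$.

Unlike the second step of \cite{kasprzik}, ours returns to the teacher. The last theorem shows that this is unavoidable unless $\mathrm{P}=\mathrm{PSPACE}$. It also shows that further queries of the kind used in \cite{kasprzik} would not help, because reversed DFAs are unambiguous.

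\begin{theorem}\label{barrier} The following are equivalent.
\begin{itemize}
\item[(a)] $\mathrm{P}=\mathrm{PSPACE}$.
\item[(b)] $\mathcal{R}_L$ can be computed without queries from any NFA for $L$ with $N$ states, in time polynomial in $N$, $|\Sigma|$ and $k$.
\item[(c)] Over five letters, $\mathcal{R}_L$ can be computed from the minimal DFA for $\overline{L}$ in time polynomial in $I_{\overline{L}}$ and $k$, using MQs and EQs with unambiguous hypotheses that are answered by shortest counterexamples.
\end{itemize}\end{theorem}
\begin{proof} Equivalence of NFAs is in $\mathrm{PSPACE}$, so under (a) the algorithm of Theorem \ref{result} can answer its own queries. This gives (b), which clearly implies (c).

Assume (c). Deciding whether $G\neq\emptyset$ for given DFAs $\mathcal{D}_1,\ldots,\mathcal{D}_t$ over two letters is $\mathrm{PSPACE}$-complete \cite{kozen}. Build $\mathcal{D}$ and run the algorithm from (c) on it. Its queries can be answered in polynomial time, because $\overline{\mathcal{D}}$ is unambiguous and Tzeng's algorithm \cite{tzeng} decides equivalence of unambiguous NFAs in polynomial time, returning a shortest distinguishing word if there is one.

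Stop the run once it exceeds its time bound for $k=|S|+1$. If this happens then $G=\emptyset$ by Lemma \ref{gadget}. Otherwise we hold $\mathcal{R}_L$. The column corresponding to one of its states consists of those $q$ for which $\overline{s_q}$ is accepted from that state, so these columns can be computed in polynomial time. A singleton column is always prime. Hence $G\neq\emptyset$ iff $\{g\}$ is among them, and (a) follows.\end{proof}

A table for $\overline{L}$ can be computed from the minimal DFA in polynomial time by simulating $L^*$. So the same obstacle applies to a second step that starts from such a table.

\section{Conclusion}\label{conclusion}
The modular approach of \cite{kasprzik} extends to every learner that outputs NFAs. Once some NFA for the target is known, restricted EQs yield the canonical RFSA at a cost polynomial in the sizes of the two automata, so the minimal DFA for the target need never be built. The hard part of the computation is left to the teacher's equivalence test, and Theorem \ref{barrier} shows that the learner cannot take it over unless $\mathrm{P}=\mathrm{PSPACE}$.

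Our hypotheses are in general not RFSAs, and we do not know whether Corollary \ref{minindex} survives if they are required to be. It is also open whether the $k(n-1)$ queries of Theorem \ref{reversal} can be reduced to $O(k+n)$ while the running time stays polynomial.

\end{document}
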